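\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\st}{\star}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{A direct proof of the no spillover update theorem for matrix pencils with symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\bf Abstract.}
Adhikari, Datta, Ganai and Karow showed how to replace a deflating pair $(X_c,\Lambda_c)$ of a symmetric, Hermitian, $\st$-even or $\st$-odd pencil $\lambda M+K$ by $(X_c,\Lambda_a)$ without disturbing an unknown complementary pair. They assume a spectral separation condition and that $X_c^\st MX_c$ is nonsingular. This note gives a short, self-contained proof of their theorem, including its criterion for preserving the symmetry. Apart from matrix arithmetic, the proof uses only the existence of an eigenvector of a linear map on a nonzero finite-dimensional complex space. Under the same two assumptions, it also applies when the pencil is not regular or the pairs are not complementary.}

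\vskip 2ex
\noindent{\bf Keywords.} Model updating, no spillover, structured matrix pencils, deflating pair

\vskip 2ex
\noindent{\bf AMS subject classifications.} 15A22, 15A24, 65F18

\section{Introduction}

The free vibrations of an undamped finite element model $M\ddot x(t)+Kx(t)=0$ are described by the eigenpairs of the pencil $L(\lambda)=\lambda M+K\in\C^{n\times n}[\lambda]$. In model updating one corrects $M$ and $K$ so that a few eigenvalues agree with measurements. The correction has \emph{no spillover} if it leaves the other eigenpairs, which are usually unknown, as they were. It should also respect the symmetries of the model.

Let $\st$ be the transpose $T$ or the conjugate transpose $*$, and let $\epsilon_1,\epsilon_2\in\{-1,1\}$. Following \cite{ADGK}, we write $L(\lambda)\in\LL_n(\st,\epsilon_1,\epsilon_2)$ if
\begin{equation}\label{eq:sym}
M^\st=\epsilon_1M,\qquad K^\st=\epsilon_2K.
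\end{equation}
This covers symmetric, Hermitian, $\st$-even and $\st$-odd pencils. A \emph{deflating pair} of $L(\lambda)$ consists of a matrix $X$ of full column rank and a square matrix $\Lambda$ such that
\begin{equation}\label{eq:defl}
MX\Lambda+KX=0.
\end{equation}
Two deflating pairs $(X_1,\Lambda_1)$ and $(X_2,\Lambda_2)$ are \emph{complementary} if $\mat{X_1&X_2}$ is square and nonsingular. In this language the problem considered here reads as follows.

\vskip 1ex
({\bf P}) {\bf (updating with no spillover)} Let $(X_c,\Lambda_c)$ and $(X_f,\Lambda_f)$ be deflating pairs of $L(\lambda)\in\LL_n(\st,\epsilon_1,\epsilon_2)$, and let $\Lambda_a$ have the size of $\Lambda_c$. Without using $(X_f,\Lambda_f)$, construct $\Delta M$ and $\Delta K$ such that $(X_c,\Lambda_a)$ and $(X_f,\Lambda_f)$ are deflating pairs of
$$L_\Delta(\lambda)=\lambda(M+\Delta M)+(K+\Delta K),$$
and decide whether $L_\Delta(\lambda)\in\LL_n(\st,\epsilon_1,\epsilon_2)$.
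\vskip 1ex

The following earlier results are the closest to this note.
\begin{itemize}
\item Real symmetric pencils with definiteness assumptions were treated by Carvalho et al.\ \cite{CDGL} and by Mao and Dai \cite{MD}.

\item Adhikari, Datta, Ganai and Karow \cite[Theorem 5.1]{ADGK} gave a family of solutions for all the structures (\ref{eq:sym}). This is the theorem reproved here, and the update formulas are theirs. Their proof has three stages. They obtain an orthogonality relation by quoting the uniqueness theorem for Sylvester equations \cite[Proposition 3.1]{ADGK}. They then rewrite the unstructured problem as residual equations and solve these by means of the inverse of the full basis matrix \cite[Theorem 4.1]{ADGK}. Finally they identify the structured update as one of those solutions. We know of no other proof of the theorem.

\item Ganai and Adhikari \cite{GA} obtained analogous results for matrices in the Jordan or Lie algebra of a scalar product. They also derive orthogonality by solving a Sylvester equation \cite[Proposition 2.3]{GA}. For palindromic quadratic polynomials, Zhao, Wang and Ma \cite[Lemma 3.3]{ZWM} derive the corresponding decoupling from Jordan forms and Kronecker products.
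\end{itemize}

The proof in \cite{ADGK} is not long, but its one nontrivial step lies in the quoted theorem. That theorem is usually proved by triangularization, by computing the spectrum of a Kronecker sum, or by the Cayley--Hamilton theorem; see \cite{BR} and \cite[Section 4.4]{HJ} for background. The present proof is simpler in the following respects.
\begin{enumerate}
\item Orthogonality is proved in a few lines from the existence of a single eigenvector. None of the tools just listed is used, and no result is quoted.
\item The unstructured problem is not needed. The residual equations, the inverse basis matrix and the identification of the two updates are replaced by one multiplication by $X_c$.
\item Complementarity and regularity, both assumed in \cite{ADGK}, play no part. The theorem can therefore be stated without them.
\end{enumerate}
The ingredients themselves are not claimed to be new. The identity (\ref{eq:sylv}) below is the one used in \cite{ADGK,GA}. The eigenvector step adapts the textbook argument that commuting linear maps have a common eigenvector. The use of commuting left and right multiplications for Sylvester equations is also classical; see Lumer and Rosenblum \cite{LR} and the survey \cite{BR}.

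Section \ref{sec:orth} contains the orthogonality relation, and Section \ref{sec:main} contains the theorem and completes its proof. Section \ref{sec:rem} comments on the hypotheses and gives an example. It is not needed for the proof.

\vskip 1ex
{\bf Notation.} We write $\sigma(A)$ for the set of eigenvalues of $A$, and $I$ or $I_k$ for an identity matrix. A pencil is regular if its determinant is not the zero polynomial.

\section{Deflating pairs of structured pencils}\label{sec:orth}

The following relation is known \cite[Proposition 3.1(iv)]{ADGK}. We prove it from the definitions.

\begin{proposition}\label{prop:orth}
Let $(X_c,\Lambda_c)$ and $(X_f,\Lambda_f)$ be deflating pairs of $\lambda M+K\in\LL_n(\st,\epsilon_1,\epsilon_2)$. If $\sigma(\Lambda_c)\cap\sigma(\epsilon_1\epsilon_2\Lambda_f^\st)=\emptyset$, then $X_f^\st MX_c=0$.
\end{proposition}

\begin{proof}
Put $B=\epsilon_1\epsilon_2\Lambda_f^\st$ and $C=X_f^\st MX_c$. By (\ref{eq:sym}) and (\ref{eq:defl}),
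\begin{equation}\label{eq:sylv}
C\Lambda_c=-X_f^\st KX_c=-\epsilon_2(KX_f)^\st X_c=\epsilon_2(MX_f\Lambda_f)^\st X_c=BC.
\end{equation}
So $C$ lies in the complex vector space $\{Z: Z\Lambda_c=BZ\}$, which the linear map $Z\mapsto BZ$ sends into itself. If $C\neq0$, this space is nonzero and the map has an eigenvector in it. That is,
$$Z\Lambda_c=BZ=\mu Z\qquad\text{for some } Z\neq0 \text{ and } \mu\in\C.$$
Then $\Lambda_c-\mu I$ and $B-\mu I$ are both singular, contrary to the hypothesis.
\end{proof}

\section{The update theorem for pencils with symmetry}\label{sec:main}

The next theorem contains every assertion of \cite[Theorem 5.1]{ADGK}.

\begin{theorem}\label{thm:main}
Let $(X_c,\Lambda_c)$, with $\Lambda_c\in\C^{p\times p}$, and $(X_f,\Lambda_f)$ be deflating pairs of $L(\lambda)=\lambda M+K\in\LL_n(\st,\epsilon_1,\epsilon_2)$ for which
\begin{center}
$(a)$ $\sigma(\Lambda_c)\cap\sigma(\epsilon_1\epsilon_2\Lambda_f^\st)=\emptyset$,\qquad
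$(b)$ $G:=X_c^\st MX_c$ is nonsingular.
\end{center}
Given $\Lambda_a,\hat M,\hat K\in\C^{p\times p}$ with
\begin{equation}\label{eq:small}
\hat M\Lambda_a+\hat K=G(\Lambda_c-\Lambda_a),
\end{equation}
define
$$U:=MX_cG^{-1},\qquad \Delta M:=U\hat MU^\st,\qquad \Delta K:=U\hat KU^\st.$$
Then $L_\Delta(\lambda)$ has the deflating pairs $(X_c,\Lambda_a)$ and $(X_f,\Lambda_f)$, and these are complementary if the given pairs are. Moreover, the following are equivalent:
\begin{itemize}
\item[$(i)$] $L_\Delta(\lambda)\in\LL_n(\st,\epsilon_1,\epsilon_2)$;
\item[$(ii)$] $\lambda\hat M+\hat K\in\LL_p(\st,\epsilon_1,\epsilon_2)$;
\item[$(iii)$] $\lambda\hat M+(\hat M+G)\Lambda_a\in\LL_p(\st,\epsilon_1,\epsilon_2)$.
\end{itemize}
\end{theorem}

\begin{proof}
Proposition \ref{prop:orth} gives $U^\st X_f=(X_f^\st MX_cG^{-1})^\st=0$. Hence $\Delta MX_f=\Delta KX_f=0$, and $(X_f,\Lambda_f)$ remains a deflating pair.

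Next, $U^\st X_c=(GG^{-1})^\st=I$, $MX_c=UG$ and $KX_c=-UG\Lambda_c$. Hence, by (\ref{eq:small}),
$$(M+\Delta M)X_c\Lambda_a+(K+\Delta K)X_c=U\big(G\Lambda_a+\hat M\Lambda_a-G\Lambda_c+\hat K\big)=0.$$
Complementarity depends only on $X_c$ and $X_f$, which have not changed.

Multiplying a pencil by a matrix on the right and by its $\st$-transpose on the left preserves (\ref{eq:sym}). So $(i)\Leftrightarrow(ii)$ follows from
$$L_\Delta(\lambda)-L(\lambda)=U(\lambda\hat M+\hat K)U^\st,\qquad \lambda\hat M+\hat K=X_c^\st\big(L_\Delta(\lambda)-L(\lambda)\big)X_c.$$
Finally, by (\ref{eq:small}) the constant terms in $(ii)$ and $(iii)$ have the sum $F=G\Lambda_c=-X_c^\st KX_c$, and $F^\st=\epsilon_2F$. Thus one of them has this symmetry exactly when the other does, which proves $(ii)\Leftrightarrow(iii)$.
\end{proof}

\section{Remarks on the hypotheses and an example}\label{sec:rem}

\begin{remark}\label{rem:reg}
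Suppose, as in \cite{ADGK}, that $L(\lambda)$ is regular, that $X=\mat{X_c&X_f}$ is nonsingular and that $(a)$ holds. From $L(\lambda)X_c=MX_c(\lambda I-\Lambda_c)$ and Proposition \ref{prop:orth} we get
\begin{equation}\label{eq:block}
X^\st L(\lambda)X=\mat{G(\lambda I-\Lambda_c)&X_c^\st L(\lambda)X_f\\ 0&X_f^\st L(\lambda)X_f}.
\end{equation}
\begin{itemize}
\item[$(i)$] Both diagonal blocks of (\ref{eq:block}) must be regular. Hence $G$ is nonsingular, so in this setting $(b)$ holds automatically.
\item[$(ii)$] Since $X_c^\st U=I$ and $X_f^\st U=0$, the update changes only the upper left block of (\ref{eq:block}). By (\ref{eq:small}) this block becomes $(G+\hat M)(\lambda I-\Lambda_a)$. Hence $L_\Delta(\lambda)$ is regular if and only if $G+\hat M$ is nonsingular.
\end{itemize}
\end{remark}

\begin{remark}\label{rem:sylv}
The eigenvector step shows that $ZA_1=A_2Z$ forces $Z=0$ when $A_1\in\C^{r\times r}$ and $A_2\in\C^{s\times s}$ have no common eigenvalue. Every proof of the update theorem yields this fact, even if it covers only regular symmetric pencils and complementary pairs. Indeed, given such $A_1$, $A_2$ and $Z$, put
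$$\Lambda_c=\diag(A_1,A_1^T),\quad \Lambda_f=\diag(A_2^T,A_2),\quad R_k=\mat{0&I_k\\ I_k&0},\quad D=\mat{tZ&0\\0&0}\in\C^{2s\times2r},$$
$$M=\mat{R_r&D^T\\ D&R_s},\qquad K=-M\,\diag(\Lambda_c,\Lambda_f),\qquad \mat{X_c&X_f}=I,$$
with $t>0$ so small that $M$ is nonsingular. The matrices $R_r\Lambda_c$ and $R_s\Lambda_f$ are symmetric and $D\Lambda_c=\Lambda_f^TD$, so $\lambda M+K$ is symmetric. Conditions $(a)$ and $(b)$ hold, with $G=R_r$. For $\hat M=0$, $\hat K=G$ and $\Lambda_a=\Lambda_c-I$, preservation of $(X_f,\Lambda_f)$ means $\Delta KX_f=0$. Since $X_c^T\Delta KX_f=D^T$, it follows that $Z=0$.
\end{remark}

The following example has a singular mass matrix, and no complementary pair is available.

\begin{example}
Consider a spring chain with a massless middle node,
$$M=\mat{1&0&0\\0&0&0\\0&0&1},\qquad K=\mat{2&-1&0\\-1&2&-1\\0&-1&2},\qquad \det L(\lambda)=2(\lambda+1)(\lambda+2).$$
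It has the deflating pairs $X_c=\mat{1&0&-1}^T$, $\Lambda_c=-2$ and $X_f=\mat{1&1&1}^T$, $\Lambda_f=-1$. No two deflating pairs of this pencil are complementary. Otherwise $L(\lambda)X=MX(\lambda I-\Lambda)$ would hold with $X$ nonsingular, and $\det L(\lambda)$ would vanish identically.

Theorem \ref{thm:main} applies with $G=2$. The choice $\Lambda_a=-4$, $\hat M=0$, $\hat K=4$ gives $\Delta M=0$ and
$$K+\Delta K=\mat{3&-1&-1\\-1&2&-1\\-1&-1&3}.$$
This matrix is symmetric, and $(K+\Delta K)X_c=4MX_c$ and $(K+\Delta K)X_f=MX_f$. So the eigenvalue $-2$ has moved to $-4$ while the other finite eigenpair is unchanged.
\end{example}

\vskip 1ex
\noindent{\bf Conclusion.} Under conditions $(a)$ and $(b)$, the update theorem of \cite{ADGK} follows by direct multiplication from $U^\st X_c=I$ and $U^\st X_f=0$. The first identity holds by the definition of $U$, and the second requires only the existence of one eigenvector. Neither requires a regular pencil or complementary pairs.

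\end{document}
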